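# Order of Growth in the Sequence Reconstruction Problem for Codes under Deletions, Insertions and Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of distinct reads needed to identify a codeword is one more than the largest intersection of two error balls. For $t$ errors of a single type, codes of minimum edit distance $\Delta$ need $\Theta(n^{t-\lceil\Delta/2\rceil})$ reads in the worst case. We determine the corresponding law for every mixture of $a$ deletions, $b$ insertions and $s$ substitutions, every distance and every fixed alphabet. For $t=a+b+s$ and $n\ge160t$, the largest intersection is $2^{O(t)}$ times $(n/t)^E$, where $E$ is an explicit minimum of four terms. As $\Delta$ grows, $E$ decreases at the rates $0$, $1/4$, $1/2$ and $1$. We prove a similar formula for deletion-correcting codes. For balls of fixed radius $t$ in the insertion–deletion metric, we find the leading constant for every distance except one value when $t$ is odd. Finally, for fixed $t$, discarding half of any code of logarithmic redundancy restores the single-type upper bound up to a polylogarithmic factor.

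## I. Introduction

Levenshtein [1], [2] asked how many distinct noisy copies of a codeword a decoder must see in order to recover it. This question models DNA storage and racetrack memories, where a stored word can be read many times. If $B(\mathbf x)$ is the set of possible outputs for the input $\mathbf x$, then a code needs one more read than the largest value of $|B(\mathbf x)\cap B(\mathbf y)|$ over distinct codewords. The central problem is to find how this number depends on the minimum distance of the code.

The problem is well understood for one type of error. Levenshtein [1] solved it for substitutions, and Sala, Gabrys, Schoeny and Dolecek [3] solved it for insertions. For deletions, let $N(n,d,t)$ be the largest intersection of two binary $t$-deletion balls whose centers have Levenshtein distance at least $d$. Gabrys and Yaakobi [4] found $N(n,2,t)$, and Pham, Goyal and Kiah [5] found the leading term for all fixed $d$ and $t$. Wang, Fang, Li and Fu [6], whose work is our starting point, proved that $N(n,3,4)=20n-166$ for $n\ge13$. Larger alphabets are studied in [7], [8]. In all these channels, each additional error that the code corrects saves a factor of order $n$.

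Much less is known when error types are mixed. Sala et al. [3] gave a lower bound for uncoded binary words under $t$ insertions and $t$ deletions, and judged the general problem to be apparently intractable. Abu-Sini and Yaakobi [9] showed that one insertion together with one substitution requires quadratically many reads. Song, Cai and Quek [10], [11] treated one deletion with one or two substitutions, for words at Hamming distance at least two. We know of no published result that gives the dependence on the code distance for a general mixture.

In this paper we determine that dependence for all mixtures and all distances, up to a factor $2^{O(t)}$, for $t\le n/160$. For fixed parameters this gives the exact order of growth. The rule "one factor of $n$ per corrected error" turns out to fail in general. With $t/2$ deletions and $t/2$ insertions, the order stays $n^t$ until the code corrects all the errors by itself. For example, if the four errors in $N(n,3,4)$ may be insertions as well as deletions, then $20n-166$ becomes $(1+o(1))n^4/64$. The rule also fails without insertions: under deletions and substitutions, the code may have to correct two more errors to save one factor of $n$.

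Section II gives the definitions and states the results. Sections III and IV prove the lower and upper bounds. Section V finds the leading constant for the insertion–deletion metric. Section VI treats subcodes, and Section VII concludes.

## II. Definitions and Preliminaries

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. We write $\mathbf x_{[i,j]}=x_i\cdots x_j$, we denote the empty word by $\varepsilon$, and we put $u_+=\max\{u,0\}$.

An *alignment* of $\mathbf x$ with $\mathbf z$ is an order-preserving partial matching of their positions. Unmatched positions of $\mathbf x$ are deletions, unmatched positions of $\mathbf z$ are insertions, and matched pairs of unequal letters are substitutions. Let $B_{a,b,s}(\mathbf x)$ be the set of words that have an alignment with $\mathbf x$ with at most $a$ deletions, $b$ insertions and $s$ substitutions. Throughout,
$$t=a+b+s\ge1,\qquad m=\min\{a,b\}.$$

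For $\omega\in\{1,2\}$, give each deletion and insertion weight $1$ and each substitution weight $\omega$. Let $d_\omega$ be the least weight of an alignment. Then $d_1$ is the *edit distance*. For words of equal length, $d_L=d_2/2$ is the *Levenshtein distance* of [5], [6], and a code corrects $d-1$ deletions exactly when its minimum Levenshtein distance is at least $d$. We use three standard facts: $d_\omega$ is a metric, it is subadditive under concatenation, and removing a common prefix or suffix does not change it.

With $B=B_{a,b,s}$ and $\mathbf x,\mathbf y\in\Sigma^n$, define
$$N_{\rm edit}(n,\Delta)=\max_{d_1(\mathbf x,\mathbf y)\ge\Delta}|B(\mathbf x)\cap B(\mathbf y)|,\qquad N_{\rm Lev}(n,d)=\max_{d_L(\mathbf x,\mathbf y)\ge d}|B(\mathbf x)\cap B(\mathbf y)|.$$
The intersections are empty if $\Delta>2t$ or $d>t+s$, respectively.

We recall two known results for comparison. Our proofs do not use them.

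**Theorem 1** (Pham, Goyal and Kiah [5]). *For fixed $1\le d\le t$, we have $N(n,d,t)=(1+o(1))\binom{2d}{d}n^{t-d}/(t-d)!$.*

**Theorem 2** (Sala et al. [3]). *For fixed $q$ and $1\le d\le t$, the largest intersection of two $t$-insertion balls with centers at Levenshtein distance at least $d$ is $(1+o(1))\binom{2d}{d}((q-1)n)^{t-d}/(t-d)!$.*

We now state our results. Put
$$\rho=\begin{cases}\min\{\lfloor (a-b)/2\rfloor,\,s\},&a\ge b,\\ \min\{b-a,\,s\},&a<b,\end{cases}\qquad \rho'=\begin{cases}a-b,&a\ge b,\\ b-a+\rho,&a<b.\end{cases}$$

**Theorem 3.** *There is a constant $C$, depending only on $q$, such that for all $a,b,s$, all $1\le\Delta\le2t$ and all $n\ge160t$,*
$$\Big(\frac n{4t}\Big)^{E}\le N_{\rm edit}(n,\Delta)\le C^t\Big(\frac nt\Big)^{E},$$
*where*
$$E=\min\Big\{t,\ \ t+b-\Big\lceil\frac\Delta4\Big\rceil,\ \ t+2m+\rho-\Big\lceil\frac\Delta2\Big\rceil,\ \ 2t+2m-\Delta\Big\}.$$

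**Theorem 4.** *For all $a,b,s$, all $1\le d\le t+s$ and all $n\ge160t$, the same bounds hold for $N_{\rm Lev}(n,d)$ with $E$ replaced by*
$$E'=\min\Big\{t,\ \ 2m+\tau,\ \ 2m+\Big\lfloor\frac{\tau+\rho'}2\Big\rfloor\Big\},\qquad \tau=t+s-d.$$
*For $s=0$ this is $E'=t-(d-2m)_+$.*

**Remark 1.**

- For fixed parameters, $N_{\rm edit}=\Theta(n^E)$ and $N_{\rm Lev}=\Theta(n^{E'})$. For a single error type these orders are known, and Theorems 1 and 2 are sharper.
- The number of errors and the distance may be linear in $n$. In that case $\log N_{\rm edit}=E\log(n/t)+O(t)$.
- We have $E=t$ exactly when $\Delta\le\min\{4b,4m+2\rho\}$. At $\Delta=2t$ we have $E=2m$, although at $\Delta=2t+1$ one read suffices.
- The lower bounds use outputs with exactly $a$ deletions and $b$ insertions, so both theorems also hold under that convention.

For $(a,b,s)=(5,1,1)$, the exponent compares with the single-type law as follows.

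| $\Delta$ | 1–2 | 3–4 | 5–6 | 7–8 | 9–10 | 11–12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|
| $E$ | 7 | 7 | 6 | 6 | 5 | 4 | 3 | 2 |
| $t-\lceil\Delta/2\rceil$ | 6 | 5 | 4 | 3 | 2 | 1 | 0 | 0 |

Next, let $L_t(\mathbf x)=\{\mathbf z:d_2(\mathbf x,\mathbf z)\le t\}$ be the ball of the insertion–deletion metric. Let $N^{\pm}(n,d,t)$ be the maximum of $|L_t(\mathbf x)\cap L_t(\mathbf y)|$ over $\mathbf x,\mathbf y\in\Sigma^n$ with $d_L(\mathbf x,\mathbf y)\ge d$. Write $[\zeta^t]$ for the coefficient of $\zeta^t$, and put
$$G_h(\zeta)=\sum_{k\ge h}(k-h+1)\frac{\zeta^k}{k!}.$$

**Theorem 5.** *Fix $q$, $t$ and $1\le d\le2\lfloor t/2\rfloor$, and let $h=\lceil d/2\rceil$. Then $N^\pm(n,d,t)=\gamma n^t+O(n^{t-1/2})$, where*
$$\gamma=\max_{0\le\lambda\le1/2}\,[\zeta^t]\,e^{(q-4\lambda)\zeta}\,G_h(\lambda\zeta)^2>0.$$
*In the only other case with $1\le d\le t$, namely $d=t$ odd, $N^\pm(n,d,t)=\Theta(n^{t-1})$.*

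For $t=2h$ this gives $\gamma=(2^hh!)^{-2}$. In particular, $N^\pm(n,3,4)\sim n^4/64$.

**Theorem 6.** *Fix $q$, $t$ and $1\le\Delta\le2t$, and let $g=\lceil\Delta/2\rceil$. Let $\mathcal C\subseteq\Sigma^n$ have minimum edit distance at least $\Delta$ and redundancy $R=n-\log_q|\mathcal C|$. Then $\mathcal C$ has a subcode of size at least $|\mathcal C|/2$ in which, for any two distinct codewords, only*
$$O\big(n^{t-g}(R+\log n)^g\big)$$
*words lie within edit distance $t$ of both.*

## III. The Lower Bound

We concatenate small pairs of words, each of which has many common outputs. A separator keeps their contributions to the distance from cancelling. Let
$$\mathbf W=0^{12t}1^{12t}0^{12t}.$$

**Lemma 7.** *If $\big||\mathbf u|-|\mathbf u'|\big|\le2t$ and $d_\omega(\mathbf{uWv},\mathbf u'\mathbf{Wv}')\le4t$, then*
$$d_\omega(\mathbf{uWv},\mathbf u'\mathbf{Wv}')=d_\omega(\mathbf u,\mathbf u')+d_\omega(\mathbf v,\mathbf v').$$

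*Proof.* Only "$\ge$" needs proof. Cut an optimal alignment at the midpoints of the three runs of $\mathbf W$ in the first word. The corresponding cuts in the second word are displaced from the midpoints of its three runs by some $\delta_0,\delta_1,\delta_2$, with $|\delta_i|\le6t$.

The first piece aligns $\mathbf u0^{6t}$ with $\mathbf u'0^{6t+\delta_0}$, so its weight is at least $d_\omega(\mathbf u,\mathbf u')-|\delta_0|$. Likewise, the last piece has weight at least $d_\omega(\mathbf v,\mathbf v')-|\delta_2|$.

The second piece aligns $0^{6t}1^{6t}$ with $0^{6t-\delta_0}1^{6t+\delta_1}$. One error changes the number of zeros by at most one, so this piece has weight at least $|\delta_0|$. Likewise, the third has weight at least $|\delta_2|$. Adding the four bounds proves the lemma. ∎

Let $M=\lfloor n/(2t)\rfloor-38$. Since $n\ge160t$, we have $M\ge n/(4t)$. A *gadget* is a row of the following table, or its *mirror image*, in which the two sides are exchanged.

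| | $X$ | $Y$ | outputs, $1\le i\le M$ | errors on $X$ | errors on $Y$ | loss |
|---|---|---|---|---|---|---|
| 1 | $(01)^{M+1}$ | $(01)^M$ | $(01)^i1(01)^{M-i}$ | deletion | insertion | $0$ |
| 2 | $0^{M+1}$ | $0^M$ | $0^i10^{M-i}$ | substitution | insertion | $\omega$ |
| 3 | $(01)^{M+1}$ | $(01)^M$ | $(01)^{i-1}00(01)^{M-i}$ | two deletions | substitution | $\omega$ |
| 4 | $(01)^M$ | $(01)^M$ | $(01)^{i-1}0(01)^{M-i}$ | deletion | deletion | $2$ |
| 5 | $(01)^M$ | $(01)^M$ | $(01)^i1(01)^{M-i}$ | insertion | insertion | $2$ |
| 6 | $(01)^M$ | $(01)^M$ | $(01)^{i-1}00(01)^{M-i}$ | substitution | substitution | $2\omega$ |

In each row the $M$ outputs are distinct, have equal length, and arise from both $X$ and $Y$ by the listed errors. The *loss* is the total weight of these errors minus $\big||X|-|Y|\big|$.

Gadget 1 comes from an identity in [3] between deletion and insertion balls of alternating words. Gadget 2 accounts for the quadratic growth found in [9].

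**Lemma 8.** *Take $f$ gadgets, with repetitions allowed, that together use at most $a$ deletions, $b$ insertions and $s$ substitutions on each side. Let $\ell$ be their total loss. Then there are binary words $\mathbf x,\mathbf y$ of length $n$ with*
$$d_\omega(\mathbf x,\mathbf y)\ge2(a+b+\omega s)-\ell,\qquad |B(\mathbf x)\cap B(\mathbf y)|\ge M^f.$$

*Proof.* Spend every unused error on a *filler* $(X,Y,\text{output})$. For a deletion on the first side use $(0,\varepsilon,\varepsilon)$, and for an insertion on the second side use $(0,\varepsilon,0)$. Use their mirror images for the opposite sides. For a substitution use $(0,1,1)$ on the first side and $(0,1,0)$ on the second. Each side now uses exactly $a$ deletions, $b$ insertions and $s$ substitutions.

Let $(X_+,Y_+)$ be the concatenation of the gadgets and fillers with $|X|>|Y|$. Define $(X_-,Y_-)$ in the same way for $|X|<|Y|$. Let $F$ be the concatenation of the gadgets with $X=Y$, and let $j$ be the number of substitution fillers. Put
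$$\mathbf x=X_+\mathbf WX_-\mathbf W0^jF,\qquad \mathbf y=Y_+\mathbf WY_-\mathbf W1^jF.$$

Choosing one output for each gadget gives $M^f$ distinct common outputs. Their length equals both $|\mathbf x|-a+b$ and $|\mathbf y|-a+b$, so $|\mathbf x|=|\mathbf y|$. Since $f\le t$, this length is at most $t(2M+2)+2t+72t\le n$. Append zeros to $F$ to make it $n$.

A common output shows that $d_\omega(\mathbf x,\mathbf y)\le4t$. Two applications of Lemma 7 now give
$$d_\omega(\mathbf x,\mathbf y)\ge(|X_+|-|Y_+|)+(|Y_-|-|X_-|)+\omega j=2(a+b+\omega s)-\ell.\qquad∎$$

*Proof of the lower bound in Theorem 3.* Let $\omega=1$ and $\sigma=2t-\Delta$. By Lemma 8, it suffices to choose at least $E$ gadgets with total loss at most $\sigma$.

Take $m$ copies of gadget 1 and $m$ copies of its mirror image. Call gadget 3 *cheap* if $a\ge b$, and call gadget 2 cheap if $a<b$. For each $0\le u\le\rho$, the remaining errors allow $u$ cheap gadgets, $u$ of their mirror images, and $t-2m-\kappa u$ gadgets from rows 4–6. Here $\kappa=3$ if $a\ge b$ and $\kappa=2$ if $a<b$.

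If $\sigma\le2\rho$, add $\lceil\sigma/2\rceil$ cheap gadgets and $\lfloor\sigma/2\rfloor$ mirror images. This gives $2m+\sigma\ge E$ gadgets.

If $\sigma>2\rho$, add $u$ cheap gadgets, $u$ mirror images, and $\min\{\lfloor\sigma/2\rfloor-u,\ t-2m-\kappa u\}$ gadgets from rows 4–6. The total number is
$$\min\{t+2m+u-\lceil\Delta/2\rceil,\ \ t-(\kappa-2)u\}.$$
For $a<b$, take $u=\rho$; both terms are then at least $E$.

For $a\ge b$, take $u=\min\{\rho,t-E\}$. The second term is at least $E$, and so is the first if $u=\rho$. If $u=t-E$, the first term is at least $E$ because
$$2E\le2t+2b-2\lceil\Delta/4\rceil\le2t+2m-\lceil\Delta/2\rceil.\qquad∎$$

*Proof of the lower bound in Theorem 4.* Let $\omega=2$, so the total loss may be $2\tau$. Put $u=0$ if $a\ge b$ and $u=\rho$ if $a<b$. The following $t$ gadgets are available simultaneously:

- $m$ copies each of gadget 1 and its mirror image, of loss $0$;
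- $u$ copies each of gadget 2 and its mirror image, and $|a-b|-u$ copies of gadget 4 or 5, making $\rho'$ gadgets of loss $2$;
- $s-u$ copies of gadget 6, of loss $4$.

Take them in this order while the total loss is at most $2\tau$. We obtain $2m+\tau$ gadgets if $\tau\le\rho'$, and $\min\{t,\,2m+\lfloor(\tau+\rho')/2\rfloor\}$ gadgets otherwise. ∎

## IV. The Upper Bound

Like [2], [4]–[6], we split common outputs according to their next letter. We use this splitting to describe each output by $O(t)$ bits and a list of positions. We then show that the list has at most $E$ entries, or $E'$ entries for Theorem 4.

### A. Traces

Append an end marker $\#\notin\Sigma$ to every word. A *trace* of $\mathbf z$ from $\mathbf x$ writes one letter $z_k$ in step $k$, while a pointer $i$ moves from $1$ to $n+2$.

If $x_i=z_k$, the move is *plain* and $i$ increases by $1$. Otherwise the move is one of the following:

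- $\mathsf{Ins}$: the pointer stays, at the cost of one insertion;
- $\mathsf{Sub}$: the pointer increases by $1$, at the cost of one substitution;
- $\mathsf{Del}_p$, where $p\ge1$ and $x_{i+p}=z_k$: the pointer increases by $p+1$, at the cost of $p$ deletions.

The two end markers are matched with each other in the last step.

**Lemma 9.** *Every alignment of $\mathbf x$ with $\mathbf z$ can be replaced by a trace with no more errors of each type.*

The proof is in Appendix A.

For each common output $\mathbf z$, fix a trace from $\mathbf x$ and a trace from $\mathbf y$, and run them together. The *state* before a step is the pair $(i,j)$ of pointers. A step is an *event* unless both moves are plain. Its *label* consists of the two moves and the letter written. There are at most $2t$ events.

An event is *free* if $x_i=y_j$, and *forced* otherwise. In a free event neither move is plain, so there are at most $t$ free events.

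The *horizon* of a state $(i,j)$ is the first state $(i+u,j+u)$, $u\ge0$, with $x_{i+u}\ne y_{j+u}$. If the next event is forced, it occurs at the horizon. Hence:

**(F)** The word $\mathbf z$ is determined by the sequence of labels, the set of events that are free, and the $\mathbf x$-pointers of the free events.

### B. Grouping the events

Fact (F) is not strong enough, because one kind of free event does not deserve a position of its own. Call a free event *critical* if its moves are $(\mathsf{Del}_1,\mathsf{Sub})$ or $(\mathsf{Sub},\mathsf{Del}_1)$.

**Lemma 10.** *A critical event at step $k$ and state $(i,j)$ satisfies at least one of the following.*

1. *Its state is determined by its label and by the state just after the preceding event (the initial state, if there is none).*
2. *There is a next event, at step $k+r$, and $\mathbf x_{[i,i+r]}=\mathbf y_{[j,j+r]}=\alpha\beta^r$ for some letters $\alpha\ne\beta$.*

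*Proof.* By symmetry, let the moves be $(\mathsf{Del}_1,\mathsf{Sub})$. Then $x_i=y_j=\alpha$ and $x_{i+1}=z_k=\beta$, where $\beta\notin\{\alpha,\#\}$. Let step $k+r$ be the next event, or the last step if there is no further event. The steps in between are plain, so
$$x_{i+u+1}=y_{j+u}\qquad(1\le u<r).\tag{1}$$

Suppose that $x_{i+\mu}\ne y_{j+\mu}$ for some $1\le\mu\le r$, and take the least such $\mu$. By (1), $x_{i+1}=\dots=x_{i+\mu}=\beta$. The state $(i+\mu,j+\mu)$ is the horizon of the state just after the preceding event. Moreover, $i$ is the last position before $i+\mu$ whose letter differs from $x_{i+\mu}$. This rule gives alternative 1.

Otherwise $\mathbf x_{[i,i+r]}=\mathbf y_{[j,j+r]}$, and (1) shows that this word is $\alpha\beta^r$. At step $k+r$ the second pointer reads $\beta\ne\#$, so this step is not a plain last step. It is therefore an event, which gives alternative 2. ∎

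Call a critical event *pinned* if the first case of this proof applies. Scan the events from left to right, and divide them into *groups* according to the first event not yet grouped.

- A forced or pinned event is a group by itself, and is *not counted*.
- A free event that is not critical is a *counted* group by itself. Its *coordinate* is its pointer $i$.
- An unpinned critical event forms a *counted* group with the next event. Its coordinate is the number $i+r$ of Lemma 10.

In the last case, $i$ is the last position before the coordinate whose letter differs from $x_{i+r}$. So the coordinate locates both events.

It follows that $\mathbf z$ can be recovered from left to right from three items: the labels, the role of each event in this grouping, and the coordinates. There are at most $2t$ events, and the indices $p$ of the deletion moves sum to at most $2t$. So labels and roles can be chosen in at most $C_1^t$ ways, where $C_1$ depends only on $q$.

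The coordinates form a nondecreasing sequence in $[1,n+1]$. For $1\le f\le t\le n$, the number of such sequences of length $f$ is
$$\binom{n+f}{f}\le\Big(\frac{2en}{f}\Big)^f\le(2e^2)^t\Big(\frac nt\Big)^f.$$
Thus it remains to prove that the number $f$ of counted groups is at most $E$ in Theorem 3, and at most $E'$ in Theorem 4.

### C. The loss of a group

For a group $\mathcal G$, let $\mathrm{del}$, $\mathrm{ins}$ and $\mathrm{sub}$ count its errors on both sides together. Let $\mathbf x_{\mathcal G}$ and $\mathbf y_{\mathcal G}$ be the factors that the pointers pass from its first step through its last. Define
$$\ell_\omega(\mathcal G)=\mathrm{del}+\mathrm{ins}+\omega\,\mathrm{sub}-d_\omega(\mathbf x_{\mathcal G},\mathbf y_{\mathcal G}).$$
The triangle inequality, applied through $\mathbf z$, gives $\ell_\omega\ge0$. Outside the groups the two pointers pass equal letters. Therefore
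$$\sum_{\mathcal G}\ell_\omega(\mathcal G)\le2(a+b+\omega s)-d_\omega(\mathbf x,\mathbf y).\tag{2}$$
Also, $\ell_2$ is even, since both $d_2(\mathbf x_{\mathcal G},\mathbf y_{\mathcal G})$ and $\mathrm{del}+\mathrm{ins}$ have the parity of $|\mathbf x_{\mathcal G}|-|\mathbf y_{\mathcal G}|$.

**Lemma 11.** *Every counted group has an error on each side, and has the following properties.*

1. *If $\ell_1=0$ or $\ell_2=0$, it contains a deletion on one side and an insertion on the other.*
2. *If $\ell_1=1$, it contains a substitution, and also an insertion or two deletions on the same side.*
3. *If $\ell_2=2$, it contains an insertion or two deletions.*
4. *$\mathrm{del}+3\,\mathrm{ins}+\mathrm{sub}+\ell_1\ge4$.*

*Proof.* A counted group begins with a free event, so it has an error on each side.

First consider a single free event. If both factors are nonempty, they begin with the same letter. If both moves are deletions, they also end with the same letter. Up to symmetry, the possibilities are these.

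| moves | $\ell_\omega$ |
|---|---|
| $(\mathsf{Del}_p,\mathsf{Ins})$ | $0$ |
| $(\mathsf{Sub},\mathsf{Ins})$ | $\omega$ |
| $(\mathsf{Del}_p,\mathsf{Sub})$, $p\ge2$ | $\omega$ |
| $(\mathsf{Del}_p,\mathsf{Del}_{p'})$ | $\ge2$ |
| $(\mathsf{Ins},\mathsf{Ins})$ | $2$ |
| $(\mathsf{Sub},\mathsf{Sub})$ | $2\omega$ |

Each row has all four properties.

Now consider a group of two events, and let the first have moves $(\mathsf{Del}_1,\mathsf{Sub})$. The first event alone has loss $\omega$, so $\ell_\omega\ge\omega$. The group contains at least three errors. This proves properties 1 and 4.

If the second event contains an insertion, or a deletion from $\mathbf x$, then properties 2 and 3 hold. Otherwise Lemma 10 gives $\mathbf x_{\mathcal G}=\alpha\beta^rx_{i+r+1}$, and two cases remain.

- *The second move on $\mathbf y$ is $\mathsf{Del}_p$.* Then $\mathbf y_{\mathcal G}$ is $\alpha\beta^r$ followed by $p$ letters. The edit distance of the factors is at most $p$, and there are at least $p+2$ errors. So $\ell_1\ge2$, and the group contains two deletions.
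- *The second event contains only substitutions.* Then $\mathbf y_{\mathcal G}=\alpha\beta^r$, so the factors have distance $1$. The errors have weight at least $1+2\omega$, so $\ell_\omega\ge2\omega$.

Properties 2 and 3 hold in both cases. ∎

### D. The proof of the upper bound in Theorem 3

Let $n_0$ and $n_1$ be the numbers of counted groups with $\ell_1=0$ and $\ell_1=1$. By (2), the losses sum to at most $\sigma=2t-\Delta$. We bound $f$ by each of the four terms of $E$.

*First term.* Each counted group uses an error on $\mathbf x$, so $f\le t$.

*Second term.* Summing property 4 gives $4f\le2a+6b+2s+\sigma=4t+4b-\Delta$.

*Fourth term.* By property 1, $n_0\le2m$. Hence $f\le n_0+\sigma\le2t+2m-\Delta$.

*Third term.* We have $2f\le\sigma+2n_0+n_1$, so it suffices to prove
$$2n_0+n_1\le4m+2\rho.\tag{3}$$
Property 2 gives $n_1\le2s$, and so $2n_0+n_1\le4m+2s$. Counting insertions and deletions gives $2n_0+n_1\le2a+2b$. These two bounds prove (3) when $a<b$.

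Let $a\ge b$. Call a group of loss $0$ *positive* if it contains a deletion from $\mathbf x$ and an insertion into $\mathbf y$. Call a group of loss $1$ positive if it contains an insertion into $\mathbf y$ or two deletions from $\mathbf x$.

Among the positive counted groups, suppose that $u_0$ have loss $0$, that $u_1$ have loss $1$ and an insertion into $\mathbf y$, and that $u_2$ others have loss $1$. Then $u_0+u_1\le b$ and $u_0+2u_2\le a$. Hence
$$2u_0+u_1+u_2\le b+u_0+\lfloor(a-u_0)/2\rfloor\le2b+\lfloor(a-b)/2\rfloor,$$
because the middle expression is nondecreasing in $u_0$, and $u_0\le b$.

By Lemma 11, every other counted group of loss $0$ or $1$ becomes positive when $\mathbf x$ and $\mathbf y$ are exchanged. Thus $2n_0+n_1\le4m+2\lfloor(a-b)/2\rfloor$. This completes the proof of (3), and $f\le E$. ∎

### E. The proof of the upper bound in Theorem 4

Now let $n_0$ and $n_1$ be the numbers of counted groups with $\ell_2=0$ and $\ell_2=2$. By (2), the integers $\ell_2/2$ sum to at most $\tau$. As before,
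$$f\le t,\qquad f\le2m+\tau,\qquad 2f\le\tau+2n_0+n_1.$$

By Lemma 11, each of the three forms
$$\mathrm{del}+3\,\mathrm{ins},\qquad 2\,\mathrm{del}+2\,\mathrm{ins},\qquad 3\,\mathrm{del}+\mathrm{ins}+\mathrm{sub}$$
is at least $4$ on a counted group of loss $0$, and at least $2$ on one of loss $2$. Summing over the groups gives
$$2n_0+n_1\le\min\{a+3b,\ 2a+2b,\ 3a+b+s\}=4m+\rho'.$$
Therefore $f\le E'$.

For $s=0$, the three terms of $E'$ are $t$, $t+2m-d$ and $t+m-\lceil d/2\rceil$. The third is never smaller than the minimum of the first two. ∎

## V. The Leading Constant for the Insertion–Deletion Metric

In this section $q$ and $t$ are fixed. For power series, $F\preceq F'$ means that each coefficient of $F$ is at most the corresponding coefficient of $F'$. The following lemma is proved in Appendix B.

**Lemma 12.** *Let $h,h_1,h_2\ge1$ and $\lambda_1,\lambda_2\ge0$, and put $\Lambda=\lambda_1+\lambda_2$.*

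1. *There is a measure $\nu$ on $[0,1]$ of total mass at most $1$ such that*
$$G_{h_1}(\lambda_1\zeta)\,G_{h_2}(\lambda_2\zeta)\preceq\int G_{h_1+h_2}(\xi\Lambda\zeta)\,e^{2(1-\xi)\Lambda\zeta}\,d\nu(\xi).$$
2. *$G_h(\lambda_1\zeta)\,G_h(\lambda_2\zeta)\preceq G_h(\Lambda\zeta/2)^2$.*

For words of equal length, $L_t(\mathbf x)\cap L_t(\mathbf y)$ is the union of the sets $B_{a,b,0}(\mathbf x)\cap B_{a,b,0}(\mathbf y)$ with $a+b=t$. So the case $d=t$ odd of Theorem 5 follows from Theorem 4. Assume from now on that $2h\le t$, which makes $\gamma$ positive.

### A. The proof of the upper bound in Theorem 5

Use traces without substitutions. Call a common output *regular* if:

- it has $t$ free events;
- every event is followed by at least four plain steps;
- $\mathbf x_{[i,i+3]}=\mathbf y_{[j,j+3]}$ at the state $(i,j)$ of every event.

By (F), only $O(n^{t-1})$ outputs are irregular. Indeed, if the second or third condition fails, then some event lies within a bounded distance of the preceding event, of the end, or of a horizon determined by the earlier events. We may therefore assume that a regular output exists. Such an output has no forced event, and both moves of every event belong to $\{\mathsf{Ins},\mathsf{Del}_1\}$.

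*The structure of the pair.* A *segment* is a maximal factor of period $2$. Two adjacent positions lie in exactly one segment, and consecutive segments share one position. Inserting $\alpha\beta$ just before an occurrence of $\alpha\beta$ lengthens one segment by $2$. It keeps the first two and last two letters of that segment, so the rest of the list of segments is unchanged.

At a regular event $(\mathsf{Del}_1,\mathsf{Ins})$, the definition gives
$$\mathbf x_{[i+2,i+5]}=\mathbf y_{[j,j+3]}=\mathbf x_{[i,i+3]}.$$
Hence $\mathbf x_{[i,i+5]}=(\alpha\beta)^3$ with $\alpha\ne\beta$. In this step the first pointer passes $\alpha\beta$ and the second passes nothing. The event $(\mathsf{Ins},\mathsf{Del}_1)$ is symmetric. In every other step, the pointers pass equal factors.

Thus the segments of $\mathbf x$ and $\mathbf y$ correspond in order, and a segment $A$ of $\mathbf x$ is longer than its partner by some $2h_A$. The integer $h_A$ depends only on $\mathbf x$ and $\mathbf y$. For every regular output, it equals the number of events $(\mathsf{Del}_1,\mathsf{Ins})$ in $A$ minus the number of events $(\mathsf{Ins},\mathsf{Del}_1)$ in $A$.

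Call $A$ *special* if $h_A\ne0$. There are at most $t$ special segments. The positive $h_A$ sum to some $H$, and the negative ones sum to $-H$. Shortening the longer segment of each pair gives $d\le d_L(\mathbf x,\mathbf y)\le2H$. So $H\ge h$.

*Counting the outputs.* Discard the $O(n^{t-1})$ outputs that have an event within distance $3$ of an end of a special segment. Outside the special segments, each pointer value allows at most $q$ non-plain moves on $\mathbf x$: one deletion and $q-1$ insertions.

Inside a special segment $A$, call an event *doubling* if it writes the letter of $A$ other than $x_i$. Every deletion is doubling. Any other event inserts one of $q-2$ letters. If $A$ has $k$ doubling events, then at least $h_A$ of them are deletions when $h_A>0$, and at least $|h_A|$ are insertions when $h_A<0$. So the number of deletions in $A$ takes at most $(k-|h_A|+1)_+$ values.

Within $A$, the letter under the pointer changes after a plain step and is unchanged after an event. Hence the part of $\mathbf z$ written in $A$ is determined by the number of deletions, the letters of the events, and their indices among the at most $|A|+t$ steps taken in $A$. It does not matter which doubling events are the deletions.

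Put $\lambda_A=(|A|-1)/n$, so that $\sum\lambda_A\le1$. The segment $A$ contributes the series $G_{|h_A|}(\lambda_An\zeta)\,e^{(q-2)\lambda_An\zeta}$, up to lower-order terms. The number of common outputs is therefore at most $\Phi n^t+O(n^{t-1})$, where
$$\Phi=[\zeta^t]\ e^{(q-2\sum\lambda_A)\zeta}\prod_{A\text{ special}}G_{|h_A|}(\lambda_A\zeta).$$

*Optimizing.* All factors have nonnegative coefficients. By Lemma 12(1), we can replace two segments of the same sign by one, without decreasing $\Phi$ or increasing $\sum\lambda_A$. Repeating this leaves two factors $G_H$. Since $G_H\preceq G_h$, Lemma 12(2) gives $\Phi\le\gamma$. ∎

### B. The proof of the lower bound in Theorem 5

Let $\lambda>0$ attain $\gamma$. Build $\mathbf x$ from blocks of the form $(01)^j$, each followed by $\mathbf W$, and pad it with zeros. The first two blocks have length $\lambda n-O(1)$. The remaining *short* blocks have a common length $\sqrt n+O(1)$ and total length $(1-2\lambda)n-O(\sqrt n)$. Alternating blocks of length about $\sqrt n$ were used in [12] to maximize a single ball.

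Obtain $\mathbf y$ by shortening the first block by $2h$ and lengthening the second by $2h$. By Lemma 7, $d_L(\mathbf x,\mathbf y)=2h\ge d$.

In a block of length $l$, choose $k$ doubling events and $k'$ other insertions at distinct step indices in $[1,l-t]$. Choose the letters of those insertions, and the number $p\le k$ of doubling events that are deletions. As above, these data define an image of the block, of length $l+k+k'-2p$. Conversely, the image determines the data.

Use $t$ events in total, with at most one in each short block. Require $p\ge h$ in the first block and $k-p\ge h$ in the second. The same images then arise from the first two blocks of $\mathbf y$, with $p-h$ and $p+h$ deletions respectively. So every resulting word lies in $L_t(\mathbf x)\cap L_t(\mathbf y)$.

Runs of ones in the images have length at most $t+1$. The copies of $\mathbf W$ can therefore be located in the output, and different data give different outputs. Their number is
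$$n^t\,[\zeta^t]\,\big(G_h(\lambda\zeta)e^{(q-2)\lambda\zeta}\big)^2e^{q(1-2\lambda)\zeta}-O(n^{t-1/2})=\gamma n^t-O(n^{t-1/2}).\qquad∎$$

## VI. Subcodes without Long Periodic Factors

Gadgets 1–3 need long periodic factors, and few words contain such factors. Excluding them is a familiar device in [13], [14]. Here it restores the single-type law for every mixture, up to a small factor.

**Lemma 13.** *Fix $q$ and $t$, and let $4t<P\le n$. Suppose that $d_1(\mathbf x,\mathbf y)\ge\Delta$, and that $\mathbf y$ has no factor of length $P$ with a period at most $4t$. Then $O(n^{t-g}P^g)$ words lie within edit distance $t$ of both $\mathbf x$ and $\mathbf y$.*

*Proof.* We may assume that $d_1(\mathbf x,\mathbf y)\le2t$. An optimal alignment gives at most $2t+1$ disjoint intervals $J$, covering all but $2t$ positions of $\mathbf x$, such that
$$x_i=y_{i-\delta_J}\quad(i\in J),\qquad|\delta_J|\le2t.$$
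Put $Q=(2t+1)P+3t$. The *core* of $J$ is $J$ without its first $Q$ and last $Q$ positions. Only $O(P)$ pointer values lie outside the cores.

Consider the traces of a common output. There are at most $2t$ events, and together they pass at most $3t$ letters of $\mathbf x$. Hence any $Q$ consecutive positions include $P$ that are passed by consecutive plain steps. On these steps $i-j$ is a constant $\delta$ with $|\delta|\le2t$.

If these positions lie in $J$, then $y_{i-\delta}=y_{i-\delta_J}$ for $P$ consecutive values of $i$. The hypothesis on $\mathbf y$ forces $\delta=\delta_J$.

Apply this on both sides of a nonempty core. Between the two stretches of plain steps, the pointers pass equal factors of $\mathbf x$ and $\mathbf y$. So errors in the cores contribute nothing to $d_1(\mathbf x,\mathbf y)$.

If $c$ free events have their pointers in cores, it follows that $\Delta\le2t-2c$, that is, $c\le t-g$. There are at most $t$ free events in all. By (F), the number of outputs is
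$$O\Big(\sum_{c\le t-g}n^cP^{t-c}\Big)=O(n^{t-g}P^g).\qquad∎$$

*Proof of Theorem 6.* At most $4tn\,q^{n-P+4t}$ words contain a factor of length $P$ with a period at most $4t$. For $P=4t+\lceil R+\log_q(8tn)\rceil$, this number is at most $|\mathcal C|/2$. Remove these words from $\mathcal C$ and apply Lemma 13. If $P>n$, the trivial bound $O(n^t)$ suffices. ∎

## VII. Conclusion

We determined the largest intersection of two error balls for every mixture of deletions, insertions and substitutions, and for every minimum edit or Levenshtein distance. The bounds agree up to a factor $2^{O(t)}$ when $n\ge160t$. For fixed radius we also found the leading constant in the insertion–deletion metric, except when $d=t$ is odd. We showed that the excess over the single-type law is caused by periodic codewords, which can be discarded.

We did not determine the leading constant for a general mixture, or in the exceptional case of Theorem 5. Even its existence is not settled by our bounds.

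**Conjecture 1.** For fixed $q,a,b,s$ and $1\le\Delta\le2t$, the ratio $N_{\rm edit}(n,\Delta)/n^E$ converges as $n\to\infty$.

## Appendix A. Proof of Lemma 9

Match the end markers. At each step we keep an alignment of the remaining suffixes $x_ix_{i+1}\cdots\#$ and $z_kz_{k+1}\cdots\#$.

Suppose that $x_i=z_k$ and that these positions are not matched with each other. Since the matching preserves order, at most one of them is matched. Remove that pair, if it exists, and match $x_i$ with $z_k$. No error count increases, and we make a plain move.

Suppose that $x_i\ne z_k$. If $z_k$ is unmatched, make the move $\mathsf{Ins}$. If it is matched with an equal letter $x_{i+p}$, make the move $\mathsf{Del}_p$. If it is matched with an unequal letter, match it with $x_i$ instead. This changes no error count, and we make the move $\mathsf{Sub}$. Induction completes the proof. ∎

## Appendix B. Proof of Lemma 12

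By scaling, assume $\Lambda=1$. Let $K$ be binomial with parameters $k$ and $\lambda_1$. Then
$$k!\,[\zeta^k]\,G_{h_1}(\lambda_1\zeta)G_{h_2}(\lambda_2\zeta)=\mathbb E\big[(K-h_1+1)_+(k-K-h_2+1)_+\big].\tag{4}$$

*Part 2.* For $h_1=h_2=h$, the function of $K$ in (4) is symmetric about $k/2$ and nonincreasing in $|K-k/2|$. It is thus a nonnegative combination of indicators of the events $i\le K\le k-i$, with $1\le i\le k/2$. The probability of such an event has derivative
$$k\binom{k-1}{i-1}(\lambda_1\lambda_2)^{i-1}\big(\lambda_2^{k-2i+1}-\lambda_1^{k-2i+1}\big)$$
with respect to $\lambda_1$. So it is largest at $\lambda_1=1/2$.

*Part 1.* Put $H=h_1+h_2$. The left side has no terms of degree below $H$, so let $k=H+j$ with $j\ge0$.

View $K$ as the number of points below $\lambda_1$ among $k$ independent uniform points of $[0,1]$. Remove the $h_1-1$ smallest and the $h_2-1$ largest points. The product in (4) counts the pairs of remaining points that are separated by $\lambda_1$. Given the removed points, the remaining $j+2$ are independent and uniform on an interval. Hence (4) is at most $(j+1)(j+2)/4$.

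Let $U\sim\mathrm{Beta}(2,H-1)$ and $V\sim\mathrm{Beta}(H-2,1)$ be independent, with $V=0$ if $H=2$. Put $U'=1-V(1-U)$. By the product rule for beta variables, $U'\sim\mathrm{Beta}(3,H-2)$, with $U'=1$ if $H=2$. The moments of these distributions give
$$G_H(\zeta)=\frac{\zeta^H}{H!}\,\mathbb E\,e^{U\zeta},\qquad \frac{(j+1)(j+2)}{4\,(H+j)!}=\frac{\mathbb E\,U'^{\,j}}{2\,H!\,j!}.\tag{5}$$

Define
$$\theta=\frac{H-1}{2H},\qquad \xi=1-\theta+\theta V,\qquad Y=\xi U+2(1-\xi).$$
Given $V$, both $U'$ and $Y$ are affine functions of $U$ with mean $1-V(H-1)/(H+1)$. Their slopes are $V$ and $\xi\ge V$. Thus $U'$ is a convex combination of $Y$ and this mean, and Jensen's inequality gives $\mathbb E\,U'^{\,j}\le\mathbb E\,Y^j$.

Let $\nu$ be the law of $\xi$ weighted by $\xi^{-H}/2$. By (5), the coefficient of $\zeta^{H+j}$ on the right side of part 1 is $\mathbb E\,Y^j/(2\,H!\,j!)$. This proves the inequality between coefficients.

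It remains to bound the mass of $\nu$. For $H=2$ it is $8/9$. For $H>2$, the substitution $u=v/(1-\theta+\theta v)$ gives
$$\frac12\,\mathbb E\,\xi^{-H}=\frac1{2(1-\theta)^2}\int_0^1(H-2)u^{H-3}(1-\theta u)\,du=\frac{H(H+2)}{(H+1)^2}<1.\qquad∎$$
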